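\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Routing Without Cost Curves: Instance-Optimal Learning in Congested Networks under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Routing schemes that learn from noisy prices come with worst-case convergence rates, which say little about how fast a given network can be optimized. We determine this speed, up to logarithms, for every network and every profile of convex link costs. It is governed by one function $J(s)$, the expected saving from re-optimizing after independent Gaussian price shocks of size $s$. A controller that knows all cost curves, except for offsets of size $1/\sqrt t$ in their prices, still has excess consumption at least $J(1/\sqrt t)/4$ at time $t$. We construct a scheme that does not know the curves and attains $J(\mathrm{polylog}/\sqrt t)$, up to a polynomially small remainder. No smoothness, growth or uniqueness condition is needed, and the size of the network enters the slowdown only through a logarithm. The scheme also tracks time-varying costs, near-optimally so when prices follow Brownian motions. Finally, we show that additivity over links is essential: for general convex objectives, every policy loses a power of the dimension. These results are information-theoretic: the scheme is explicit, but it is not claimed to be computationally efficient.
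\end{abstract}

\begin{IEEEkeywords}
Congestion; instance optimality; perturbed leader; routing; tracking; uncertainty.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} operator of a large data network rarely knows how the power consumption of each link or data center depends on its load. What the operator sees is a stream of noisy marginal costs, or \emph{prices}, measured at the loads currently in use. Traffic must therefore serve two purposes at once: it should be routed cheaply, and it is the only instrument for finding out what is cheap.

Mertikopoulos, Moustakas and Tzanakaki \cite{MMT16} modeled this problem with convex link costs and independent Brownian fluctuations on each link. They showed that their Boltzmann routing scheme brings the average consumption within $\tilde O(1/\sqrt t)$ of its minimum. They also gave separate convergence and concentration results for strict and interior optima, and asked how to track an optimum that moves. Later schemes combine the $1/\sqrt t$ rate with acceleration in the absence of noise \cite{VAM22}. This rate is optimal in the worst case, but it does not describe any particular network. Real networks mix flat, curved and capacity-limited links, and contain nearly tied routes alongside hopeless ones. How fast can \emph{a given network} be optimized, and how much is lost by not knowing its cost curves?

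This is a question of instance optimality in stochastic convex optimization. The classical answers are asymptotic and require a regular optimum \cite{PJ92,DR21}. In finite time, Zhu, Chatterjee, Duchi and Lafferty \cite{ZCDL16} gave an algorithm that adapts to the local complexity of a function of one variable, and they left the role of the dimension open. In higher dimensions one can adapt to uniform convexity in a prescribed norm \cite{JN14}, and instance-optimal methods are known for smooth, strongly convex, unconstrained problems \cite{JP26} and for linear objectives \cite{YY26}. To our knowledge, no earlier method is instance-optimal for arbitrary convex link costs, uniformly in the size of the network.

In this paper, we show that \emph{ignorance of the cost curves costs only a polylogarithmic factor in time, on every network}. Our benchmark is an informed controller that is given every price curve up to an additive constant. Its optimal error is described by an explicit function $J$. We construct a scheme, \emph{quenched routing}, that matches this benchmark while measuring prices only at the feasible flows that it routes. With a forgetting factor, the scheme also tracks time-varying costs; for Brownian price drift, we obtain nearly matching upper and lower bounds on every network.

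One might expect such a result to be a special case of a theorem on convex functions. We prove that it is not. If the objective need not be a sum over links, every policy misses the benchmark by a power of the dimension on some instance.

The scheme rests on a self-correcting mechanism. It maintains an ensemble of plausible optimal flows, and its regret is controlled by the spread of this ensemble. It routes a random flow drawn from a contracted copy of the ensemble. Because costs are additive, this single flow lets all links estimate their own curvature at the same time, so that exploration is covered by the regret bound. A widely spread random flow must be expensive unless $J$ is large. The two bounds together control the excess consumption in terms of $J$ alone.

\subsection*{Paper outline}
Section~\ref{sec:model} presents the model, the function $J$ and the lower bound. Section~\ref{sec:scheme} introduces the routing scheme, and Section~\ref{sec:analysis} states our main results. All proofs are given in the appendices.

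\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{Preliminaries}

Consider a network with $m$ links $e=1,\dots,m$. Each source $i$ splits a traffic rate $\varrho_i$ over a finite set $\mathcal A_i$ of paths, and the \emph{load} $w_e$ of a link is the total flow through it. As in \cite{MMT16}, data centers are represented by virtual links. The feasible load profiles form a polytope $\K\subset\R^m$. Our theorems use only that $\K$ is compact and convex, with Euclidean diameter $D>0$. The goal is to minimize the consumption
\begin{equation}
C(w)=\sum_{e=1}^m c_e(w_e),\qquad w\in\K,
\end{equation}
whose minimum we denote by $C^*$.

\begin{assumption}\label{asm:cost}
Each $c_e$ is convex on the interval $I_e=\{w_e:w\in\K\}$. The price $\pi_e(z)\in\partial c_e(z)$ is a fixed choice of subgradient, with $L_e=\sup_{I_e}|\pi_e|<\infty$. We write $L=(\sum_eL_e^2)^{1/2}$.
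\end{assumption}

This includes the piecewise linear, capacity-penalized energy model of \cite{MMT16}. If $\pi_e$ is instead a latency and $c_e$ its integral, the minimizers of $C$ are the Nash equilibria of the routing game \cite{BMW56}, so our results also apply to learning equilibria.

\subsection{Routing under uncertainty}

In \cite{MMT16}, the cumulative price of link $e$ evolves as $\pi_e(w_e)\,dt+\sigma_e\,dW_e$, with independent Wiener processes $W_e$. The volatility may depend on state and time, in which case $\sigma_e>0$ denotes a known upper bound for it. Replacing $w_e$ by $\sigma_ew_e$ and $\pi_e$ by $\pi_e/\sigma_e$ leaves the consumption unchanged. From now on we use these units, so $\sigma_e=1$, and $\K$, $D$, $L$ refer to the rescaled problem.

A \emph{policy} divides time into epochs of length $h$. In epoch $n$, it chooses $X_n\in\K$ from its past observations and its own randomization. It then observes the average price on each link:
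\begin{equation}\label{eq:obs}
\hat\pi_{n,e}=\pi_e(X_{n,e})+h^{-1/2}\xi_{n,e}.
\end{equation}
Throughout, $g$ denotes a standard Gaussian vector in $\R^m$, and horizons are of the form $T=Nh$.

\begin{assumption}\label{asm:noise}
Conditionally on the past and on the policy's choices in epoch $n$, we have $\E\Phi(\xi_n)\le\E\Phi(g)$ for every convex $\Phi$. Moreover, $hL^2\le1$.
\end{assumption}

The first condition holds in the model of \cite{MMT16}, and it implies that the noise is centered. We call the noise \emph{standard} if the $\xi_n$ are independent copies of $g$. Our lower bounds are for standard noise, and they hold however small $h$ is.

\begin{remark}
In continuous time, $hL^2\le1$ is just a choice of update period. If $h$ is imposed and $hL^2>1$, as may happen for the usual stochastic subgradient oracle ($h=1$), one can overestimate every $\sigma_e$ by the factor $L\sqrt h$. This multiplies the argument of $J$ in our upper bounds by the same factor.
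\end{remark}

\subsection{The value of information}

For $\theta\in\R^m$, write $C^\theta(w)=C(w)+\ip{\theta}{w}$. This is the same network with the price of link $e$ offset by $\theta_e$.

\begin{definition}
The \emph{value of information} of the network at scale $s\ge0$ is
\begin{equation}\label{eq:J}
J_C(s)=C^*-\E\min_{w\in\K}C^{sg}(w)=\E\max_{w\in\K}\bigl\{s\ip gw-(C(w)-C^*)\bigr\}.
\end{equation}
\end{definition}

We write $J$ when $C$ is clear. It is a localized form of the Gaussian width $\Omega(\K)=\E\max_{w\in\K}\ip gw$; functionals of this kind are familiar in constrained least squares \cite{Cha14}.

\begin{proposition}\label{prop:J}
The function $J$ is convex and nondecreasing, with $J(0)=0$. Moreover:
\begin{enumerate}
\item[(i)] $J(s)\le s\,\Omega(\K)\le s\sqrt m\,D$.
\item[(ii)] If $\theta\sim N(0,aI)$, then $\E J_{C^\theta}(s)=J(\sqrt{a+s^2})-J(\sqrt a)$.
\item[(iii)] If each $c_e$ is $\mu_e$-strongly convex, then $J(s)\le s^2\sum_e1/(2\mu_e)$.
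\item[(iv)] If $\K$ is a polytope, the costs are piecewise linear, and $\K^*$ is the set of optima, then for some $\kappa>0$,
\[
s\,\Omega(\K^*)\le J(s)\le s\,\Omega(\K^*)+D\,\E(s\|g\|-\kappa)_+ .
\]
\end{enumerate}
\end{proposition}

At $s=1/\sqrt t$, these bounds give the rates $1/\sqrt t$, $1/t$, and, for a unique optimum in (iv), an exponential rate. The function $J$ itself also describes all mixtures of these regimes and the transitions between them.

We call a policy for the network $C^\theta$ \emph{informed} if it is given $C$ and $\pi$, but not $\theta$.

\begin{proposition}\label{prop:lower}
Let $\theta\sim N(0,aI)$ and let the noise be standard. Over all informed policies and all states $\hat X$ chosen at time $T$, the minimum of $\E[C^\theta(\hat X)-\min C^\theta]$ equals
\begin{equation}\label{eq:bayes}
J(\sqrt a)-J\Bigl(\sqrt{a-\tfrac{a}{1+aT}}\Bigr).
\end{equation}
For $a=1/T$, this lies between $\frac14J(1/\sqrt T)$ and $J(1/\sqrt T)$.
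\end{proposition}

Thus, no policy can beat $J(1/\sqrt T)/4$ on average over networks whose prices differ from those of $C$ by about one standard error per link. This is a standard Bayesian calculation; for linear objectives, Yang and Yuan \cite{YY26} obtain the corresponding identity and Gaussian width bound. The difficulty is to attain the benchmark without knowing $C$.

\begin{remark}\label{rem:series}
Estimating each curve separately to good relative accuracy would be too slow. Take one unit of traffic and two disjoint routes of $k$ links each, with $c_e(z)=\mu z^2/2$. A direct calculation gives $J(s)\le s^2/(2\mu)$, which improves on the worst-case order $s\sqrt k$ once $t=s^{-2}\gtrsim1/(k\mu^2)$. A single link needs time of order $1/\mu^2$ merely to tell its cost from a linear one. An optimal scheme must therefore exploit curvature that no individual link can yet detect.
\end{remark}

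\section{Quenched Routing}
\label{sec:scheme}

The scheme has two parameters: a tolerance $\delta\in(0,1/2]$ and a sequence of weights $\omega_n>0$. Set
\begin{equation}\label{eq:par}
\ell=\log_2\frac{32m^2}{\delta},\qquad \Lambda=240\,\ell^{3/2},\qquad
\tau_n=\frac{h}{\omega_n^2}\sum_{i\le n}\omega_i^2,\qquad \beta_n=4\omega_n\sqrt{\tau_n}.
\end{equation}
Here $\tau_n$ is the effective memory of the scheme; for constant weights it is the elapsed time $nh$. Each link keeps a \emph{score curve} $S_{n,e}\colon I_e\to\R$, initially zero, and we write $S_n(w)=\sum_eS_{n,e}(w_e)$. Let $Z=\sqrt A\,g$, where $A$ is an independent exponential variable of mean $1$. Epoch $n$ consists of three steps.

\emph{Step 1: form the ensemble.} For a frozen, or quenched, price perturbation $y\in\R^m$, let
\begin{equation}\label{eq:leader}
U(y)=\argmin_{w\in\K}\{S_{n-1}(w)-\beta_n\ip yw\}.
\end{equation}
The minimum value is concave in $y$, hence differentiable almost everywhere, and the minimizer is unique wherever it is differentiable. Define
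\begin{equation}
\bar w=\E\,U(Z),\qquad r_e=\E|U_e(Z)-\bar w_e|,\qquad b_e=\tfrac12(r_e+2^{-\ell}D).
\end{equation}

\emph{Step 2: route a smoothed, contracted sample.} With $\rho=1/\ell$, define
\begin{equation}
V(y)=\E\,U\bigl(\sqrt A\,(\rho y+\sqrt{1-\rho^2}\,g)\bigr).
\end{equation}
Draw a fresh standard Gaussian vector $g_n$ and put $X_n^\circ=\bar w+\frac18(V(g_n)-\bar w)$. If $|X^\circ_{n,e}-\bar w_e|\le b_e$ on every link, route $X_n=X_n^\circ$. Otherwise, route $X_n=\bar w$.

\emph{Step 3: update the scores.} With $\zeta_e=(X_{n,e}-\bar w_e)/b_e\in[-1,1]$, set
\begin{equation}\label{eq:QR}\tag{QR}
\begin{aligned}
\varphi_e(z)&=(z-\bar w_e)+\zeta_e\bigl(|z-\bar w_e|-r_e\bigr),\\
S_{n,e}(z)&=S_{n-1,e}(z)+h\,\omega_n\,\hat\pi_{n,e}\,\varphi_e(z).
\end{aligned}
\end{equation}

\paragraph{Basic properties}
Every routed state is an average of points of $\K$, so it is feasible. The scheme uses one price measurement per link and epoch. It needs no information on the costs beyond the bound $L$ used to choose $h$.

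\paragraph{On the score curves}
The first term of $\varphi_e$ accumulates prices, as the scores of Boltzmann routing do. The second correlates the price of a link with the random displacement of its load, and so measures curvature. This measurement may come out negative, and it is deliberately not rounded up to zero. Errors then cancel across links while true curvature adds up, as Remark~\ref{rem:series} requires.

\paragraph{Relation to earlier methods}
Step 1 is the perturbed leader of Hannan and of Kalai and Vempala \cite{KV05}. We analyze it through a smoothed potential and symmetrization, in the spirit of \cite{ALST14,RSS12}; see \cite{SN19,TN25} for nonconvex losses. Building a lower estimate of a convex function from a contracted sample is an idea from bandit convex optimization \cite{BEL21}, and absorbing a regret bound into the loss itself is the self-bounding technique of \cite{EK16,ZS21}. What we add is an estimate that is Lipschitz link by link, so that its noise costs no more than linear noise, and a smoothing step that makes it valid on all links at once.

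\paragraph{On computation}
Step 3 is local, but \eqref{eq:leader} is a global and generally nonconvex piecewise linear program, and the expectations are taken exactly. Boltzmann routing, by contrast, is cheap and distributed, and needs only the total price of each path. Our results concern the time spent observing the network.

\section{Convergence Analysis}
\label{sec:analysis}

Our main result is that quenched routing attains the benchmark of Proposition~\ref{prop:lower} on every network.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{asm:cost} and~\ref{asm:noise} hold. For every horizon $T=Nh$:
\begin{enumerate}
\item[(a)] With $\omega_n=1$, the long-term average consumption under \eqref{eq:QR} satisfies
\begin{equation}\label{eq:avg}
\frac1N\sum_{n\le N}\E\,C(X_n)-C^*\le\frac1T\int_0^TJ\Bigl(\frac{\Lambda}{\sqrt t}\Bigr)dt+\delta D\Bigl(L+\frac2{\sqrt T}\Bigr).
\end{equation}
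\item[(b)] With $\omega_n=n^{3\ell}$, the state $\hat X=\sum_{n\le N}\omega_nX_n/\sum_{n\le N}\omega_n$ satisfies
\begin{equation}\label{eq:state}
\E\,C(\hat X)-C^*\le J\Bigl(\frac{\Lambda_1}{\sqrt T}\Bigr)+\delta D\Bigl(L+7\sqrt{\ell/T}\Bigr),\qquad\Lambda_1=960\,\ell^2.
\end{equation}
\end{enumerate}
\end{theorem}

Since $\ell=O(\log(m/\delta))$, the remainders can be made polynomially small at logarithmic cost. We have not optimized the constants.

If $\sigma_*^2$ is the largest total variance along a path, the Gaussian maximal inequality gives $\Omega(\K)\le\sigma_*\sum_i\varrho_i\sqrt{2\log|\mathcal A_i|}$. Hence \eqref{eq:avg} recovers the $\tilde O(1/\sqrt T)$ rate of \cite{MMT16}, in expectation. With $\delta=1/T$, it also gives $\tilde O(1/T)$ for strongly convex costs, and for the capacity-penalized energy model whenever the optimal load profile is unique, whether or not traffic is split. These are only special cases: the theorem follows $J$ at all times, with no burn-in period.

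Proposition~\ref{prop:lower} averages over offsets, while Theorem~\ref{thm:main} holds for each network. The next result compares the two controllers on exactly the same instances.

\begin{corollary}\label{cor:comp}
Fix any network satisfying Assumption~\ref{asm:cost} and any $a>0$. Let the offsets $\theta$ be distributed as $\sqrt a\,Z$, let the noise be standard, and let $\mathrm{Opt}(T)$ be the least expected excess consumption that an informed policy can reach at time $T$. For $T\ge\Lambda_1^2/a$, the state of Theorem~\ref{thm:main}(b) satisfies
\[
\limsup_{h\to0}\E\bigl[C^\theta(\hat X)-\min C^\theta\bigr]\le32\Lambda_1^2\,\mathrm{Opt}(T)+\delta D\bigl(L+\sqrt{am}+7\sqrt{\ell/T}\bigr).
\]
\end{corollary}

We now let the costs change, so that epoch $n$ has its own consumption function $C_n$ and its own prices in \eqref{eq:obs}. This is the situation raised in the conclusions of \cite{MMT16}. Theorem~\ref{thm:main} is a consequence of the following inequality, proven in Appendix~\ref{app:master}.

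\begin{theorem}\label{thm:master}
Let $C_1,C_2,\dots$ be any fixed sequence satisfying Assumptions~\ref{asm:cost} and~\ref{asm:noise} with a common bound $L$. For all positive weights, all $N$ and all $w\in\K$,
\begin{equation}\label{eq:master}
\sum_{n\le N}\omega_n\,\E\bigl[C_n(X_n)-C_n^*\bigr]\le\sum_{n\le N}\omega_n\Bigl[2\bigl(C_n(w)-C_n^*\bigr)+J_{C_n}\Bigl(\frac{\Lambda}{\sqrt{\tau_n}}\Bigr)+\delta D\Bigl(L+\frac1{\sqrt{\tau_n}}\Bigr)\Bigr].
\end{equation}
\end{theorem}

With exponentially growing weights, \eqref{eq:master} bounds the recent tracking error by two main terms. The first measures how far the optimum has moved within the scheme's memory. The second is the current network's value of information at that memory. Unlike worst-case bounds based on a variation budget \cite{BGZ15}, both depend on the instance. For diffusing prices, the resulting trade-off is nearly optimal on every network.

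\begin{theorem}\label{thm:track}
Let $C$ satisfy Assumption~\ref{asm:cost}, and let $C_n=C^{\theta_n}$ with $\theta_n=\nu B(nh)$, where $\nu>0$ and $B$ is a standard Brownian motion in $\R^m$. Let the noise be standard and independent of $B$. Suppose that $k=1/(\nu h)$ is an even integer and $T=Nh\ge3\Lambda^2/\nu$, and write $\mathrm{Loss}(T)=h\sum_{n\le N}\E[C_n(X_n)-C_n^*]$. Every informed policy has
\begin{equation}\label{eq:tracklow}
\mathrm{Loss}(T)\ge\frac1{4\nu}J_C\bigl(\nu\sqrt{T/2}\bigr).
\end{equation}
Quenched routing with $\omega_n=(1-1/k)^{-n}$ has
\begin{equation}\label{eq:trackup}
\limsup_{h\to0}\mathrm{Loss}(T)\le\frac{35\Lambda^2}{\nu}J_C\bigl(\nu\sqrt{8T}\bigr)+2\int_0^{1/\nu}J_C\Bigl(\frac{5\Lambda}{\sqrt t}\Bigr)dt+O\bigl(\delta DT(L+\nu\sqrt{mT})\bigr),
\end{equation}
with an absolute implied constant.
\end{theorem}

The integral in \eqref{eq:trackup} is the start-up cost of learning the initial network, which an informed policy is given for free. The first term is at most $140\Lambda^2$ times the optimal informed loss over the horizon $16T$.

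The definition of $J$ and Proposition~\ref{prop:lower} make sense for any convex objective, with a subgradient $\pi(X_n)$ observed in \eqref{eq:obs}. Our last result shows that Theorem~\ref{thm:main} has no such extension.

\begin{theorem}\label{thm:nonadd}
Let $m$ exceed a suitable absolute constant, let $\K$ be the unit ball of $\R^m$, and let the noise be standard. Fix any $h$, any $T=Nh$, and any policy that outputs a state $\hat X$ at time $T$. Then there is a convex function $C$ on $\K$, with a subgradient field of norm at most $m/\sqrt T$, such that
\begin{equation}
\E\,C(\hat X)-C^*\ge m^{1/80}\Bigl[J_C\Bigl(\frac{m^{1/80}}{\sqrt T}\Bigr)+\frac1{\sqrt T}\Bigr].
\end{equation}
\end{theorem}

For comparison, take an additive $C$ on the same ball with $L\le m/\sqrt T$. With $h\le T/m^2$ and $\delta=1/m$, the bound \eqref{eq:state} is $J_C(O(\log^2m)/\sqrt T)+O(1/\sqrt T)$. The price of adaptation is therefore polylogarithmic in the dimension for additive costs and at least polynomial in general.

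The proof, in Appendix~\ref{app:nonadd}, places a function of Nemirovski's type \cite{Nem94} at the bottom of a steep valley around an unknown subspace; masking such a function by a second term is reminiscent of \cite{BJLLS19}. The valley makes $J$ small. A learner, however, must discover many directions in the valley one after another, and each requires an amount of information proportional to $m$.

\section{Conclusions and Perspectives}

The speed at which a congested network can be optimized under noise is described by its value of information $J$. One scheme attains this speed on all networks, up to logarithms and without knowing the cost curves, and it nearly attains the optimal tracking loss under Brownian drift. No policy can attain the corresponding speed for all convex objectives.

Three questions remain. The first is whether the benchmark can be attained in polynomial time, or by a distributed protocol. The second is how many of the logarithms in \eqref{eq:state} are necessary. The third is to find the exact power of the dimension that is lost for general convex objectives.

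\appendices

\section{Preliminary Results}
\label{app:prelim}

We use three standard facts.
\begin{enumerate}
\item[(F1)] \emph{Sudakov--Fernique inequality} \cite{Vit00}. Let $G$ and $G'$ be continuous centered Gaussian processes on a compact set, with $\E(G_w-G_{w'})^2\le\E(G'_w-G'_{w'})^2$ for all $w,w'$. Then $\E\max_w\{G_w-S(w)\}\le\E\max_w\{G'_w-S(w)\}$ for every continuous deterministic $S$.
\item[(F2)] \emph{Hypercontractivity} \cite{Nel73}. Let $P_\rho f(y)=\E f(\rho y+\sqrt{1-\rho^2}\,g)$. If $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$, then $\|P_\rho f\|_q\le\|f\|_p$ for the standard Gaussian measure.
\item[(F3)] \emph{Memorylessness.} If $H\ge0$ and $H(0)=0$, a change of variable shows that, for $x\ge0$,
\[
\E H(A+x)\le\exp(x)\,\E H(A),\qquad\E H((A-x)_+)=\exp(-x)\,\E H(A).
\]
In particular, $\E H(A+x)-\E H(A)\le2x\,\E H(A)$ for $x\le1$.
\end{enumerate}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:J}]
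By \eqref{eq:J}, $J$ is convex and $J(0)=0$. Inserting an optimum $w^*$ shows that $J\ge0$, so $J$ is nondecreasing. Dropping the term $C(w)-C^*$ gives (i). For (ii), note that $\theta+sg\sim N(0,(a+s^2)I)$.

For (iii), replace $\ip gw$ in \eqref{eq:J} by $\ip g{w-w^*}$, use $C(w)-C^*\ge\sum_e\mu_e(w_e-w_e^*)^2/2$, and maximize over $\R^m$. For the lower bound in (iv), restrict the maximum to $\K^*$. For the upper bound, Hoffman's error bound for linear inequalities \cite{Hof52} gives $C(w)-C^*\ge\kappa\dist(w,\K^*)$ on $\K$. Combine this with $\ip gw\le\max_{u\in\K^*}\ip gu+\|g\|\dist(w,\K^*)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:lower}]
An informed policy can subtract $\pi(X_n)$ from each observation. Whatever it routes, its information on $\theta$ thus consists exactly of the vectors $\theta+h^{-1/2}\xi_n$. The posterior mean $\hat\theta$ at time $T$ is centered Gaussian, with covariance $(a-a/(1+aT))I$. Therefore
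\[
\E\,C^\theta(\hat X)=\E\,C^{\hat\theta}(\hat X)\ge\E\min C^{\hat\theta},
\]
with equality when $\hat X$ minimizes $C^{\hat\theta}$. Subtracting $\E\min C^\theta=C^*-J(\sqrt a)$ gives \eqref{eq:bayes}. For $a=1/T$, use convexity: $J(s/\sqrt2)\le J(s)/\sqrt2\le\frac34J(s)$.
\end{IEEEproof}

\section{Analysis of Quenched Routing}
\label{app:master}

In the four lemmas below, we fix an epoch $n$, condition on all earlier epochs, and drop the index $n$ where possible. Write
\[
\eps=m2^{-\ell}=\frac{\delta}{32m},\qquad\Gamma=\E\ip Z{U(Z)}.
\]
The number $\Gamma$ measures the spread of the ensemble. If $w_0$ minimizes $S_{n-1}$, comparing $U(y)$ with $w_0$ in \eqref{eq:leader} gives $\ip y{U(y)-w_0}\ge0$. Consequently,
\begin{equation}\label{eq:gamma}
\gamma(a):=\E\ip g{U(\sqrt a\,g)}\in[0,\sqrt m\,D]\quad\text{for all }a>0,\qquad\Gamma=\E[\sqrt A\,\gamma(A)]\ge0.
\end{equation}

We first show that the test in Step 2 almost never fails.

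\begin{lemma}\label{lem:flat}
We have $\mathbb P(X\ne X^\circ)\le\eps$, and $|\E\zeta_e|\le\eps$ for every $e$.
\end{lemma}

\begin{IEEEproof}
Let $f_e(y)=\E\,U_e(\sqrt A\,y)-\bar w_e$, so that $V_e-\bar w_e=P_\rho f_e$. Under the Gaussian measure, $f_e$ has mean zero, $\|f_e\|_1\le r_e\le2b_e$, and $\|f_e\|_\infty\le D\le2^\ell\cdot2b_e$. Fact (F2) applies with $q=\ell$ and $p=\ell/(\ell-1)$, and it gives
\[
\|P_\rho f_e\|_\ell\le\|f_e\|_p\le\|f_e\|_1^{1-1/\ell}\|f_e\|_\infty^{1/\ell}\le4b_e.
\]
Hence $\zeta_e^\circ=(X_e^\circ-\bar w_e)/b_e$ has mean zero and $\E|\zeta_e^\circ|^\ell\le2^{-\ell}$. It follows that $\E\|\zeta^\circ\|_\infty^\ell\le\eps$. This moment bounds both the probability of the event $\{\|\zeta^\circ\|_\infty>1\}$ and the integral of $|\zeta_e^\circ|$ over it. Since $\zeta=0$ on this event and $\zeta=\zeta^\circ$ outside it, both claims follow.
\end{IEEEproof}

Next, the expected score increment is a lower estimate of the cost of any state, relative to the cost actually incurred. This is where additivity is used.

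\begin{lemma}\label{lem:lower}
For every $w\in\K$,
\[
\E\sum_e\pi_e(X_e)\varphi_e(w_e)\le C(w)-\E\,C(X)+2\eps\sqrt m\,LD.
\]
\end{lemma}

\begin{IEEEproof}
Fix a link and drop its index, except in $L_e$. Thus $X=\bar w+b\zeta$, with $|\zeta|\le1$ and $b\le D$. Put $p=\E\,\pi(X)$ and $a=\E[\pi(X)\zeta]$. Clearly $|a|\le L_e$. Since $\pi$ is nondecreasing, $(\pi(X)-\pi(\bar w))\zeta\ge0$, so Lemma~\ref{lem:flat} gives $a\ge-\eps L_e$. Averaging the subgradient inequality at $X$ yields
\begin{equation}\label{eq:tangent}
c(z)-\E\,c(X)\ge p(z-\bar w)-ab\qquad(z\in I).
\end{equation}
We claim that, with $d=|z-\bar w|$,
\begin{equation}\label{eq:vee}
c(z)-\E\,c(X)\ge p(z-\bar w)+a(d-2b)-\eps L_eD.
\end{equation}
For $d\le b$, this follows from \eqref{eq:tangent}, because $a(b-d)\ge-\eps L_eD$.

For $d>b$, let $\chi$ be the sign of $z-\bar w$ and put $z_0=\bar w+\chi b$. This point lies between $\bar w$ and $z$, hence in $I$. Both $\chi(\pi(z_0)-\pi(X))$ and $1+\chi\zeta$ are nonnegative, so
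\[
0\le\E\bigl[\chi(\pi(z_0)-\pi(X))(1+\chi\zeta)\bigr]=\chi\pi(z_0)-\chi p-a+\pi(z_0)\,\E\zeta.
\]
Therefore
\[
c(z)-c(z_0)\ge\chi\pi(z_0)(d-b)\ge(\chi p+a-\eps L_e)(d-b).
\]
Adding \eqref{eq:tangent} at $z_0$ proves \eqref{eq:vee}.

Finally, $\E[\pi(X)\varphi(z)]=p(z-\bar w)+a(d-r)$, and $|r-2b|=2^{-\ell}D\le\eps D$. Thus $\E[\pi(X)\varphi(z)]\le c(z)-\E\,c(X)+2\eps L_eD$. Sum over the links and use $\sum_eL_e\le\sqrt m\,L$.
\end{IEEEproof}

To control the effect of the noise, we use the potential
\[
\Psi(S,\beta)=\E\max_{w\in\K}\{\beta\ip Zw-S(w)\},
\]
where the expectation is over $Z$ only. It is convex in the function $S$, whether or not $S$ is convex. Set $\beta_0=0$.

\begin{lemma}\label{lem:potential}
We have $\E\,\Psi(S_n,\beta_n)\le\Psi(S_{n-1},\beta_{n-1})+15h\omega\Gamma/\sqrt\tau$.
\end{lemma}

\begin{IEEEproof}
Write $S=S_{n-1}$ and $\beta=\beta_n$. Inserting $U(Z)$ in the maximum gives
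\begin{equation}\label{eq:beta}
\Psi(S,\beta)-\Psi(S,\beta')\le(\beta-\beta')\Gamma\qquad(\beta'\ge0).
\end{equation}
By \eqref{eq:par}, $\beta^2-\beta_{n-1}^2=16h\omega^2$, so $\beta-\beta_{n-1}\le4h\omega/\sqrt\tau$. It remains to show that $\E\,\Psi(S_n,\beta)-\Psi(S,\beta)\le11h\omega\Gamma/\sqrt\tau$.

Condition also on $g_n$, which fixes $X$ and the functions $\varphi_e$. Then $S_n=S+f+M_\xi$, where
\[
f(w)=h\omega\sum_e\pi_e(X_e)\varphi_e(w_e),\qquad M_\xi(w)=\sqrt h\,\omega\sum_e\xi_e\varphi_e(w_e).
\]
By convexity and Assumption~\ref{asm:noise}, we may suppose that $\xi$ is standard Gaussian. By the definitions of $\bar w$ and $r$, each $\varphi_e(U_e(Z))$ has mean zero over $Z$. Inserting $U(Z)$ in the maximum therefore gives $\Psi(S-f+M_\xi,\beta)\ge\Psi(S,\beta)$ for every $\xi$.

Let $\xi_0$ be an independent centered Gaussian variable scaled so that $\E|\xi_0|=1$; its variance is less than $1.6$. The preceding inequality, followed by Jensen's inequality given the sign of $\xi_0$, yields
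\begin{align}
\E\,\Psi(S_n,\beta)-\Psi(S,\beta)
&\le\E\,\Psi(S+f+M_\xi,\beta)+\E\,\Psi(S-f+M_\xi,\beta)-2\Psi(S,\beta)\notag\\
&\le2\bigl[\E\,\Psi(S+\xi_0f+M_\xi,\beta)-\Psi(S,\beta)\bigr].\label{eq:symm}
\end{align}

Each $\varphi_e$ is $2$-Lipschitz. Hence the increment of the centered Gaussian process $\xi_0f+M_\xi$ between $w$ and $w'$ has variance at most
\[
(6.4\,h^2\omega^2L^2+4h\omega^2)\|w-w'\|^2\le v\|w-w'\|^2,\qquad v:=11h\omega^2.
\]
Let $F(a)=\E\max_w\{\sqrt a\,\ip gw-S(w)\}$. Then $F\ge F(0)$ and $\Psi(S,\beta)=\E F(\beta^2A)$. Applying (F1) conditionally on $A$, we get
\[
\E\,\Psi(S+\xi_0f+M_\xi,\beta)\le\E F(\beta^2A+v).
\]
Since $\tau\ge h$, we have $v/\beta^2\le1$. Apply (F3) to $H(x)=F(\beta^2x)-F(0)$, and then \eqref{eq:beta} with $\beta'=0$. The right-hand side of \eqref{eq:symm} is at most
\[
\frac{4v}{\beta^2}\bigl[\Psi(S,\beta)-\Psi(S,0)\bigr]\le\frac{4v\Gamma}{\beta}=\frac{11h\omega\Gamma}{\sqrt\tau},
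\]
as required.
\end{IEEEproof}

The last lemma says that a widely spread ensemble produces expensive flows, unless $J$ is large.

\begin{lemma}\label{lem:self}
For every $s>0$,
\[
\Gamma\le\frac{8\ell^{3/2}}s\bigl[\E\,C(X)-C^*+J_C(s)+\eps LD\bigr]+2^{-\ell}\sqrt m\,D.
\]
\end{lemma}

\begin{IEEEproof}
Since $\E(\sqrt A-\sqrt\ell)_+\le\E(A-\ell)_+\le2^{-\ell}$, we obtain from \eqref{eq:gamma} that
\[
\Gamma\le\sqrt\ell\;\E\gamma(A)+2^{-\ell}\sqrt m\,D.
\]
The vector $G=\rho g_n+\sqrt{1-\rho^2}\,g$ is standard Gaussian, and $\E[g_n\mid G]=\rho G$. Hence
\[
\E\ip{g_n}{X^\circ}=\tfrac18\,\E\ip{g_n}{U(\sqrt A\,G)}=\frac{\E\gamma(A)}{8\ell}.
\]
Now use $X^\circ\in\K$ as a candidate in the maximum \eqref{eq:J}, with $g_n$ as the Gaussian vector:
\[
s\,\E\ip{g_n}{X^\circ}\le\E\,C(X^\circ)-C^*+J_C(s).
\]
Finally, $C$ is $L$-Lipschitz, so Lemma~\ref{lem:flat} gives $\E\,C(X^\circ)\le\E\,C(X)+\eps LD$. These four relations prove the claim.
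\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:master}]
Let $\Delta_n=\E\,C_n(X_n)-C_n^*$. We have $\Psi(S_0,\beta_0)=0$ and $\Psi(S_N,\beta_N)\ge-S_N(w)$. Since the noise is centered, Lemmas~\ref{lem:lower} and~\ref{lem:potential} give
\[
\sum_{n\le N}\omega_n\bigl[\Delta_n-(C_n(w)-C_n^*)-2\eps\sqrt m\,LD\bigr]\le-\frac{\E\,S_N(w)}h\le\sum_{n\le N}\omega_n\frac{15\,\E\Gamma_n}{\sqrt{\tau_n}}.
\]
Lemma~\ref{lem:self} with $s=\Lambda/\sqrt{\tau_n}$ gives
\[
\frac{15\,\E\Gamma_n}{\sqrt{\tau_n}}\le\frac12\Bigl[\Delta_n+J_{C_n}\Bigl(\frac\Lambda{\sqrt{\tau_n}}\Bigr)+\eps LD\Bigr]+\frac{15\cdot2^{-\ell}\sqrt m\,D}{\sqrt{\tau_n}}.
\]
Move the terms $\Delta_n/2$ to the left and multiply by two. The result follows because $(1+4\sqrt m)\eps\le\delta$ and $30\cdot2^{-\ell}\sqrt m\le\delta$.
\end{IEEEproof}

\section{Convergence for Fixed Costs}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
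Apply Theorem~\ref{thm:master} with $C_n=C$ and with $w$ optimal. For (a), we have $\tau_n=nh$, and it suffices to bound the sums of the nonincreasing functions $J(\Lambda/\sqrt t)$ and $1/\sqrt t$ by integrals.

For (b), let $\lambda_n=\omega_n/\sum_{i\le N}\omega_i$. By convexity, $\E\,C(\hat X)-C^*\le\sum_n\lambda_n\Delta_n$. We have $\tau_n\ge nh/(6\ell+1)\ge nh/(8\ell)$. Since $\lambda_n$ is increasing,
\[
\sum_{n\le N}\frac{\lambda_n}{\sqrt{nh}}\le\frac1N\sum_{n\le N}\frac1{\sqrt{nh}}\le\frac2{\sqrt T}.
\]
The remainder in \eqref{eq:master} thus contributes at most $\delta D(L+6\sqrt{\ell/T})$. For $n>N/2$, we have $\Lambda/\sqrt{\tau_n}\le\Lambda_1/\sqrt T$. For $n\le N/2$, use Proposition~\ref{prop:J}(i) and $\lambda_n=8^{-\ell}\lambda_{2n}$:
\[
\sum_{n\le N/2}\lambda_nJ\Bigl(\frac\Lambda{\sqrt{\tau_n}}\Bigr)\le\Lambda\sqrt{8\ell m}\,D\cdot\sqrt2\,8^{-\ell}\cdot\frac2{\sqrt T}=\frac{1920\,\ell^28^{-\ell}\sqrt m\,D}{\sqrt T}\le\frac{\delta D}{\sqrt T}.
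\]
The last step uses $\ell\ge6$ and $2^{-\ell}\sqrt m\le\delta/32$. Adding these contributions gives \eqref{eq:state}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:comp}]
Let $H(x)=J(\sqrt{ax})$ and $u=1/(aT)$. Here $A$ denotes the exponential variable in $\theta=\sqrt{aA}\,g$. Revealing it can only help an informed policy. By Proposition~\ref{prop:lower}, the conditional error is then at least $H(A)-H(A-Au/(A+u))$. This is at least $H(A)-H(A-u/2)$ when $A\ge u$, and at least $H(A)/4$ when $A\le u$. By (F3),
\[
\mathrm{Opt}(T)\ge\tfrac14\,\E\bigl[H(A)-H((A-u/2)_+)\bigr]=\tfrac14(1-\exp(-u/2))\,\E H(A)\ge\frac u{16}\,\E H(A).
\]
On the other hand, $\Lambda_1^2u\le1$, so Proposition~\ref{prop:J}(ii) and (F3) give
\[
\E J_{C^\theta}(\Lambda_1/\sqrt T)=\E\bigl[H(A+\Lambda_1^2u)-H(A)\bigr]\le2\Lambda_1^2u\,\E H(A).
\]
Apply Theorem~\ref{thm:main}(b) conditionally on $\theta$, with the bound $L+\|\theta\|$, on the event $h(L+\|\theta\|)^2\le1$. Outside this event the excess is at most the integrable variable $D(L+\|\theta\|)$, so its contribution vanishes as $h\to0$. Finally, $\E\|\theta\|\le\sqrt{am}$.
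\end{IEEEproof}

\section{Tracking a Moving Optimum}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:track}]
Let $j(x)=J_C(\nu\sqrt{hx})$ and $\Delta_n=\E[C_n(X_n)-C_n^*]$. Then $\E\,C_n^*=C^*-j(n)$.

\emph{Lower bound.} An informed policy effectively observes $\theta_i+h^{-1/2}\xi_i$. The posterior covariance of $\theta_n$ before epoch $n$ is therefore $p_nI$ for a deterministic number $p_n$. For $n\ge k$, we bound $p_n$ from below by revealing $\theta_{n-k}$ and the observation of epoch $n$ as well.

On one link, the vector $(\theta_i-\theta_{n-k})_{n-k<i\le n}$ has a covariance matrix $\Sigma$ with $\|\Sigma\|\le\operatorname{tr}\Sigma\le\nu^2hk^2=1/h$. Its posterior covariance is $(\Sigma^{-1}+hI)^{-1}\succeq\Sigma/2$. Hence $p_n\ge\nu^2hk/2$. As in the proof of Proposition~\ref{prop:lower}, it follows that $\Delta_n\ge j(n)-j(n-k/2)$. Summing over $k\le n\le N$,
\[
\sum_{n\le N}\Delta_n\ge\frac k2\bigl[j(N/2)-j(k)\bigr]\ge\frac k4\,j(N/2),
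\]
where we used $N\ge8k$ and the convexity of $J_C$. Multiplying by $h$ gives \eqref{eq:tracklow}.

\emph{Upper bound.} For any cost $\tilde C$, let $\tilde w$ minimize $\tilde C^{sg}$. Using $\tilde w$ as a candidate minimizer of $\tilde C^{2sg}$ gives
\[
J_{\tilde C}(2s)\ge2J_{\tilde C}(s)+\E\,\tilde C(\tilde w)-\tilde C^*\ge\E\,\tilde C(\tilde w)-\tilde C^*.
\]
Let $w_n^*$ minimize $C_n$. By independence of Brownian increments and Proposition~\ref{prop:J}(ii),
\begin{equation}\label{eq:drift}
\E\bigl[C_n(w^*_{n+i})-C_n^*\bigr]\le\E J_{C_n}(2\nu\sqrt{hi})=j(n+4i)-j(n).
\end{equation}
Put $q=1-1/k$. Since $q^k\ge1/4$, we have $\tau_n=h\sum_{i=0}^{n-1}q^{2i}\ge h\min(n,k)/16$, and so
\begin{equation}\label{eq:noise}
\E J_{C_n}(\Lambda/\sqrt{\tau_n})\le j\bigl(n+16\Lambda^2k^2/\min(n,k)\bigr)-j(n).
\end{equation}

Let $\bar L=L+\nu\max_{t\le2T}\|B(t)\|$. Doob's inequality gives $\E\bar L\le L+2\nu\sqrt{2mT}$. As in the proof of Corollary~\ref{cor:comp}, the event $h\bar L^2>1$ contributes $o(1)$ to the loss as $h\to0$. On its complement, condition on $B$ and apply \eqref{eq:master} for each horizon $N'\le2N$, with $w=w^*_{N'}$. Multiply by $q^{N'}/k$ and sum over $N'$. Epoch $n$ receives total weight $1-q^{2N-n+1}$, which is at most $1$, and at least $1/2$ when $n\le N$. All terms are nonnegative, so we may bound the right-hand side by its unrestricted expectation.

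For integers $a,N'\ge0$, telescoping gives $\sum_{n\le N'}[j(n+a)-j(n)]\le a\,j(N'+a)$. By \eqref{eq:drift}, the first terms on the right of \eqref{eq:master} thus contribute at most
\[
2\sum_{i\ge0}\frac{q^i}k\cdot4i\,j(8N)\le8k\,j(8N).
\]
For $n\ge k$, use \eqref{eq:noise} and $a=\lceil16\Lambda^2k\rceil\le17\Lambda^2k\le6N$. The corresponding terms contribute at most $17\Lambda^2k\,j(8N)$. For $n<k$, the bound \eqref{eq:noise} is at most $j(25\Lambda^2k^2/n)=J_C(5\Lambda/\sqrt{nh})$. Lastly, $h\sum_{n\le2N}\tau_n^{-1/2}=O(T\sqrt\nu)$, and $\sqrt\nu\le\nu\sqrt T$. Multiplying the summed inequality by $2h$ gives \eqref{eq:trackup}.
\end{IEEEproof}

\section{Impossibility for Non-Additive Costs}
\label{app:nonadd}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:nonadd}]
Multiplying costs by $\sqrt T$ and dividing $h$ by $T$, we may take $T=1$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $h$ and in the policy. Set
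\[
R=\lfloor m^{1/18}\rfloor,\qquad k=R^7,\qquad\eta=R^{-2},\qquad s=R^{1/4},\qquad M=2s\sqrt m,\qquad r=2R^7/M.
\]
For large $m$, we have $R^7\le M\le m$, $r\le\eta/8$, and $s\ge m^{1/80}$.

\emph{The instance.} Let $O$ be a uniformly random orthogonal matrix with columns $v_1,\dots,v_m$, and let $\mathcal V=\operatorname{span}(v_1,\dots,v_k)$. For $1\le j\le R$, define
\[
f_j(w)=\max\Bigl\{M\dist(w,\mathcal V),\ \max_{i\le j}R^7\bigl(\ip{v_i}w+(R+1-i)\eta\bigr)\Bigr\},\qquad C=f_R.
\]
As subgradient, take the gradient of the first maximizing term, with the distance term listed first and assigned gradient zero on $\mathcal V$. All these subgradients have norm at most $M$.

We have $C\ge0$, and $C$ vanishes at $-\eta\sum_{i\le R}(R+1-i)v_i\in\K$, so $C^*=0$. Write $P_{\mathcal V}$ for orthogonal projection on $\mathcal V$. Since $C\ge M\dist(\cdot,\mathcal V)$,
\begin{equation}\label{eq:Jsmall}
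J_C(s)\le s\,\E\|P_{\mathcal V}g\|+\E(s\|g\|-M)_+\le s(\sqrt k+1).
\end{equation}
We will show that $C(\hat X)\ge R^5/2$ with probability $1-o(1)$.

\emph{An auxiliary experiment.} Regard $\hat X$ as a final query $X_{N+1}$. Without telling the policy, mark each of the first $N$ queries independently with probability $p=\min(1,m^2h)$, and always mark the last. Maintain a subspace $E$, initially $\{0\}$. Call a query $X$ \emph{novel} if
\[
\dim E<R-1,\qquad\dist(X,\mathcal V)\le r,\qquad\dist(X,E)>\eta/4.
\]
A marked novel query is a \emph{record}, and it is immediately adjoined to $E$. After this possible update, each of the first $N$ queries is answered with the subgradient of $f_{1+\dim E}$ plus noise.

Let $Q$ be the resulting joint law of $O$, the marks, the policy's randomization and the observations. Let $P$ be the corresponding law when all answers use $C$, and $Q_0$ the law when all answers are pure noise. By the chain rule, an epoch in which the mean answers of two experiments differ by a vector $y$ contributes $h\|y\|^2/2$, in expectation, to their Kullback--Leibler divergence.

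\emph{Step 1: there are few records.} Fix points $z_1,\dots,z_{R-1}$, each at distance more than $\eta/4$ from the span of its predecessors. Condition on $O^\top z_1,\dots,O^\top z_{i-1}$, and let $F$ be their span. Then $O^\top z_i=y+au$, where $y\in F$, $a>\eta/4$, and $u$ is uniform on the unit sphere of $F^\perp$.

If $\dist(z_i,\mathcal V)\le r$, then $u$ lies within $1/2$ of $\R^k+F$. Its projection on $(\R^k+F)\cap F^\perp$, a space of dimension at most $k=o(m)$, then has norm at least $\sqrt3/2$. By concentration on the sphere \cite{Led01}, this has probability at most $\exp(-m/10)$ for large $m$. All the $z_i$ therefore lie within $r$ of $\mathcal V$ with probability at most $\exp(-m(R-1)/10)$.

Under $Q_0$, the queries, the marks and $O$ are independent, and the marking probabilities sum to at most $m^2+1$. Let $\mathcal B$ be the event that there are $R-1$ records. A union bound over tuples of queries gives
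\[
Q_0(\mathcal B)\le\bigl[(m^2+1)\exp(-m/10)\bigr]^{R-1}\le\exp(-mR/20).
\]
Also, $\KL(Q\|Q_0)\le M^2/2=2m\sqrt R$. Data processing gives $Q(\mathcal B)\log(1/Q_0(\mathcal B))\le\KL(Q\|Q_0)+\log2$, and so $Q(\mathcal B)=o(1)$.

\emph{Step 2: records are nearly orthogonal to the unused directions.} Under $Q$, let $E_j$ be the span of the first $j$ records, or of all records if there are fewer. All answers before the $j$-th record use one of $f_1,\dots,f_j$. Hence $E_j$ is determined by $\mathcal V$, the vectors $v_1,\dots,v_j$, and randomness independent of $O$. Given these, $v_{j+1}$ is uniform on the unit sphere of a space of dimension $k-j$. Thus $\E\|P_{E_j}v_{j+1}\|^2\le j/(k-j)$. By Markov's inequality, the event
\[
\mathcal G=\bigl\{\|P_{E_j}v_{j+1}\|<\eta/4\text{ for all }j<R\bigr\}
\]
fails with probability at most $16R^2/(\eta^2(k-R))=o(1)$. Since the spaces $E_j$ are nested, on $\mathcal G$ we have
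\begin{equation}\label{eq:hidden}
|\ip{v_i}w|<\eta/2\qquad\text{whenever }j<i\le R,\ w\in\K,\ \dist(w,E_j)\le\eta/4.
\end{equation}

On $\mathcal G\setminus\mathcal B$, the final query is either farther than $r$ from $\mathcal V$ or within $\eta/4$ of the final space $E$. In the first case, $C(\hat X)\ge2R^7$. In the second, \eqref{eq:hidden} with $i=R$ gives $C(\hat X)\ge R^7\eta/2$. Hence $Q(C(\hat X)\ge R^5/2)=1-o(1)$.

\emph{Step 3: the auxiliary experiment is close to the true one.} On $\mathcal G$, the subgradient used under $Q$ agrees with that of $C$, except possibly at unmarked novel queries. Indeed, consider any other query $X$, and let $j=\dim E$ after the update. There are three cases. If $j=R-1$, the answer uses $C$ itself. If $\dist(X,\mathcal V)>r$, the distance term exceeds $2R^7$ and dominates all the others. If $\dist(X,E)\le\eta/4$, then by \eqref{eq:hidden} the linear term of index $j+1$ strictly dominates all later ones.

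Let $Q'$ be the experiment that answers as $Q$ does at unmarked novel queries, and uses $C$ at all others. When driven by the same randomness, $Q$ and $Q'$ coincide on $\mathcal G$, so their total variation distance is $o(1)$.

Under $Q'$, whether a query is novel is decided before its mark is drawn, and there are fewer than $R$ records. The expected number of unmarked novel queries is therefore at most $R(1-p)/p\le R/(m^2h)$. Consequently,
\[
\KL(Q'\|P)\le\frac h2(2M)^2\frac R{m^2h}=\frac{8R^{3/2}}m=o(1).
\]
By Pinsker's inequality, $P(C(\hat X)\ge R^5/2)=1-o(1)$.

It follows that some fixed $O$ satisfies $\E\,C(\hat X)\ge R^5/4$. For large $m$, \eqref{eq:Jsmall} gives $s(J_C(s)+1)\le2R^4\le R^5/4$. Since $s\ge m^{1/80}$, the theorem follows.
\end{IEEEproof}

\end{document}
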